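# A Short Proof of the Curvature Bound for Valid Utility Games with Continuous Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sessa, Kamgarpour and Krause proved that, in a valid utility game with continuous strategies and curvature at most $\alpha$, every coarse correlated equilibrium attains a fraction $1/(1+\alpha)$ of the optimal social value. We give a simpler proof. We subtract a separable part from the social function and apply to the remainder an inequality that does not involve curvature. The estimates needed for this splitting are all read off one chain of diminishing-returns inequalities. The same argument yields a bound that is never worse and requires only weak diminishing returns. A two-player example shows that the constant $1+\alpha$ is optimal.

## 1 Introduction

When several agents divide money, energy or time among shared resources, each tends to optimize a private payoff. If they all learn with vanishing regret, their empirical play approximately satisfies the conditions of a coarse correlated equilibrium (CCE). The *robust price of anarchy* compares the worst such equilibrium with the social optimum.

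The main theorem of Sessa, Kamgarpour and Krause [7] bounds this ratio by $1+\alpha$ for a class of games with continuous strategies. Here $\alpha$ is the curvature of the social function, defined through infinitesimal increments. The longest part of their proof converts this local information into an inequality for arbitrary vector increments. We show that this inequality can be avoided.

### 1.1 Related work

Vetta [11] introduced valid utility games for submodular set functions. He bounded their price of anarchy by $2$, with a refinement in terms of curvature, a notion due to Conforti and Cornuéjols [2]. Roughgarden [6] extended the bound $2$ to CCEs by his smoothness method, and Maehara, Yabe and Kawarabayashi [5] treated integer strategies. The continuous theory of [7] builds on the diminishing-returns (DR) properties studied by Bian et al. [1]. Games with DR-submodular welfare were later applied to online resource allocation [8]. We know of no proof of the main theorem of [7] other than the original one.

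Our splitting comes from the theory of set functions. Removing from a submodular function the modular function of its last marginal gains goes back to Cunningham [3]. Sviridenko, Vondrák and Ward [10] observed that the removed part is at least $1-\alpha$ times the whole, and used this to design maximization algorithms. Iyer, Jegelka and Bilmes [4] use a related decomposition. Soma and Yoshida [9] measure curvature directly by the relative size of the part left over, as we do in Section 5.

Proposition 2 below is a continuous form of the inequality behind the bound $2$ in [11, 6], with coordinatewise maxima in place of unions. Our last step, from smoothness to CCEs, is that of [6].

### 1.2 Our contributions

We carry the splitting of [3, 10] over to continuous domains, with a separable function in place of a modular one. This reduces the theorem of [7], in its full generality, to one curvature-free inequality with a one-paragraph proof. We use no differentiability, continuity or concavity argument, and no cited result. The whole proof is in Sections 4.1 and 4.2.

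As by-products, we obtain a sharper bound under the weak DR property, and we show that $1+\alpha$ is tight, a question raised in [7].

### 1.3 Notation

Let $n=Nd$. A vector $\mathbf z\in\mathbb R^n$ consists of $N$ blocks $\mathbf z_i\in\mathbb R^d$, one per player, and of $n$ scalar coordinates $z_j$. The index $i$ always refers to players and $j$ to coordinates. The vector $(\mathbf z_i,\mathbf x_{-i})$ is $\mathbf x$ with its $i$-th block replaced by $\mathbf z_i$.

Inequalities and the maximum $\mathbf x\vee\mathbf z$ are coordinatewise, $\mathbf e_j$ is the $j$-th unit vector, and $[\mathbf 0,\mathbf b]=\{\mathbf z:\mathbf 0\le\mathbf z\le\mathbf b\}$. A function is *monotone* if it is nondecreasing in this order, and *separable* if it is a sum of functions of single coordinates.

A *step* is a move from $\mathbf z$ to $\mathbf z+k\mathbf e_j$ with $k>0$. For any $\varepsilon>0$, two comparable points of a box are joined by finitely many steps of length below $\varepsilon$. Hence monotonicity can be checked on such steps alone.

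## 2 Problem formulation and examples

Player $i\in\{1,\dots,N\}$ has a strategy set $\mathcal S_i\subseteq\mathbb R^d_+$ and a payoff $\pi_i:\mathcal S\to\mathbb R$, where $\mathcal S=\prod_i\mathcal S_i$ is the set of outcomes. Outcomes are evaluated by a social function $\gamma:\mathbb R^n_+\to\mathbb R_+$ with $\gamma(\mathbf 0)=0$. As usual, the functions whose expectations we take are assumed measurable.

A distribution $\sigma$ on $\mathcal S$ is a CCE if

$$
\mathbb E_{\mathbf x\sim\sigma}[\pi_i(\mathbf x)]\ \ge\ \mathbb E_{\mathbf x\sim\sigma}[\pi_i(\mathbf y_i,\mathbf x_{-i})]\qquad\text{for all } i \text{ and all }\mathbf y_i\in\mathcal S_i .
$$

The robust price of anarchy $PoA_{CCE}$ is the least $C$ such that $\gamma(\mathbf y)\le C\,\mathbb E_{\mathbf x\sim\sigma}[\gamma(\mathbf x)]$ for every outcome $\mathbf y$ and every CCE $\sigma$.

The next two examples illustrate the bounds and play no role in the main proof. In both, the payoffs are the marginal contributions $\pi_i(\mathbf x)=\gamma(\mathbf x)-\gamma(\mathbf 0,\mathbf x_{-i})$.

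**Example 1 (Sensor coverage [7]).** Sensor $i$ spends effort $x_{ir}$ on location $r$, with $\mathcal S_i\subseteq[0,1]^d$. For weights $w_r>0$ and a detection probability $p\in(0,1)$, let

$$
\gamma(\mathbf x)=\sum_{r=1}^d w_r\Big(1-\prod_{i=1}^N(1-p)^{x_{ir}}\Big).
$$

**Example 2 (Two shared resources).** Fix $\alpha\in[0,1]$ and put $\varphi(t)=\min\{t,\ \alpha+(1-\alpha)t\}$. Each of two players picks $(u_i,v_i)\ge\mathbf 0$ with $u_i+v_i\le1$, and

$$
\gamma=\varphi(u_1+v_2)+\varphi(u_2+v_1)+\alpha(v_1+v_2).
$$

## 3 Main results

We recall the definitions used in [7].

**Definition 1 (DR and weak DR).** A function $f$ on a box or on $\mathbb R^n_+$ is *DR-submodular* if

$$
f(\mathbf z+k\mathbf e_j)-f(\mathbf z)\ \ge\ f(\mathbf z'+k\mathbf e_j)-f(\mathbf z')
$$

whenever $\mathbf z\le\mathbf z'$, $k>0$, and the four points lie in its domain. It is *weakly DR-submodular* if this is required only when $z_j=z'_j$.

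**Definition 2 (curvature).** For a monotone DR-submodular $\gamma$ with $\gamma(\mathbf 0)=0$, the curvature on a box $\mathcal Z\ni\mathbf 0$ is

$$
\alpha(\mathcal Z)=1-\inf_{\mathbf z,\,j}\ \lim_{k\to0^+}\frac{\gamma(\mathbf z+k\mathbf e_j)-\gamma(\mathbf z)}{\gamma(k\mathbf e_j)} .
$$

The infimum runs over the $\mathbf z\in\mathcal Z$ and $j$ for which $\mathbf z+k\mathbf e_j\in\mathcal Z$ when $k>0$ is small.

The convention adopted for vanishing denominators will not matter. The ratios are nonnegative and equal $1$ at the origin, so only curvature bounds in $[0,1]$ need be considered.

**Definition 3.** The game is a *valid utility game with continuous strategies* if:

- i) $\gamma$ is monotone and DR-submodular;
- ii) $\pi_i(\mathbf x)\ge\gamma(\mathbf x)-\gamma(\mathbf 0,\mathbf x_{-i})$ for all $i$ and all $\mathbf x\in\mathcal S$;
- iii) $\sum_i\pi_i(\mathbf x)\le\gamma(\mathbf x)$ for all $\mathbf x\in\mathcal S$.

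Let $\mathbf s_{\max}$ satisfy $\mathbf x+\mathbf y\le\mathbf s_{\max}$ for all $\mathbf x,\mathbf y\in\mathcal S$, and put $\tilde{\mathcal S}=[\mathbf 0,\mathbf s_{\max}]$.

**Theorem 1 ([7, Theorem 1]).** *In a valid utility game with continuous strategies, if $\alpha(\tilde{\mathcal S})\le\alpha$, then $PoA_{CCE}\le1+\alpha$.*

The proof is given in Section 4.2. The constant cannot be lowered for any $\alpha\in[0,1]$, as the following proposition shows. It is proved in Appendix A.

**Proposition 1.** *Example 2 is a valid utility game with continuous strategies. Its curvature on $\tilde{\mathcal S}=[0,2]^4$ is $\alpha$, and $PoA_{CCE}=1+\alpha$.*

## 4 Analysis

We first prove an inequality in which curvature does not appear. We then apply it to $\gamma$ minus a separable function.

### 4.1 A curvature-free inequality

**Proposition 2.** *Let $f$ be monotone and weakly DR-submodular on a box $\mathcal B=[\mathbf 0,\mathbf b]$. For all $\mathbf x,\mathbf y\in\mathcal B$,*

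$$
f(\mathbf y)\ \le\ f(\mathbf x)+\sum_{i=1}^N\big[f(\mathbf y_i,\mathbf x_{-i})-f(\mathbf 0,\mathbf x_{-i})\big].
$$

*Proof.* We claim that

$$
\Phi(\mathbf z)=\sum_{i=1}^N f(\mathbf z_i,\mathbf x_{-i})-f(\mathbf x\vee\mathbf z)
$$

is monotone on $\mathcal B$. Take a step from $\mathbf z$ to $\mathbf z+k\mathbf e_j$, where coordinate $j$ belongs to player $i$. Only the $i$-th summand and the last term can change. Cutting the step at level $x_j$ if necessary, we have two cases.

- If $z_j+k\le x_j$, the last term is unchanged and the summand does not decrease.
- If $z_j\ge x_j$, the points $(\mathbf z_i,\mathbf x_{-i})\le\mathbf x\vee\mathbf z$ agree in coordinate $j$, and both move by $k\mathbf e_j$. By weak DR, $f$ gains at least as much at the first point as at the second.

Thus $\Phi(\mathbf y)\ge\Phi(\mathbf 0)$. Together with $f(\mathbf y)\le f(\mathbf x\vee\mathbf y)$, this is the assertion. ∎

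### 4.2 Proof of Theorem 1

Put $\mathbf b=\mathbf s_{\max}/2$ and $\mathcal B=[\mathbf 0,\mathbf b]$. Every outcome satisfies $\mathbf x+\mathbf x\le\mathbf s_{\max}$, so $\mathcal S\subseteq\mathcal B$. Write $\mathbf b^j(t)$ for $\mathbf b$ with its $j$-th coordinate replaced by $t$, and define on $\mathcal B$

$$
\ell(\mathbf z)=\sum_{j=1}^n\big[\gamma(\mathbf b^j(z_j))-\gamma(\mathbf b^j(0))\big],\qquad f=\gamma-\ell. \tag{1}
$$

The function $\ell$ is separable and nonnegative, and $\ell(\mathbf 0)=0$. For every step from $\mathbf z$ to $\mathbf z+k\mathbf e_j$ in $\mathcal B$,

$$
\gamma(\mathbf b+k\mathbf e_j)-\gamma(\mathbf b)\ \le\ \ell(\mathbf z+k\mathbf e_j)-\ell(\mathbf z)\ \le\ \gamma(\mathbf z+k\mathbf e_j)-\gamma(\mathbf z)\ \le\ \gamma(k\mathbf e_j). \tag{2}
$$

Indeed, these four numbers are the gains of $\gamma$ when $k\mathbf e_j$ is added to the four points $\mathbf b\ge\mathbf b^j(z_j)\ge\mathbf z\ge\mathbf 0$. So (2) is the DR property.

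**Only the remainder $f$ is lost.** The middle inequality of (2) says that $f$ is monotone. It is also weakly DR-submodular, because the gain of $\ell$ along a step depends on $\mathbf z$ only through $z_j$. Since $\ell$ is separable,

$$
\ell(\mathbf y)=\sum_{i=1}^N\big[\ell(\mathbf y_i,\mathbf x_{-i})-\ell(\mathbf 0,\mathbf x_{-i})\big].
$$

Add this identity to Proposition 2 for $f$, and use ii). For all $\mathbf x,\mathbf y\in\mathcal S$, we get

$$
\gamma(\mathbf y)\ \le\ f(\mathbf x)+\sum_{i=1}^N\pi_i(\mathbf y_i,\mathbf x_{-i}). \tag{3}
$$

**The remainder is at most $\alpha\gamma$.** For $\alpha=1$ this follows from $\ell\ge0$. Otherwise, let $0\le\beta<1-\alpha$. Steps in $\mathcal B$ occur only in directions $j$ with $b_j>0$, and for these $\mathbf b+k\mathbf e_j\in\tilde{\mathcal S}$ when $k$ is small. Definition 2 at the point $\mathbf b$ therefore gives

$$
\gamma(\mathbf b+k\mathbf e_j)-\gamma(\mathbf b)\ \ge\ \beta\,\gamma(k\mathbf e_j)
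$$

for all these $j$ and all sufficiently small $k$. (If $\gamma(k\mathbf e_j)=0$, this holds by monotonicity.)

By the two outer inequalities of (2), $\ell$ gains at least $\beta$ times as much as $\gamma$ along every sufficiently short step in $\mathcal B$. Both functions vanish at $\mathbf 0$, so $\ell\ge\beta\gamma$. Letting $\beta\uparrow1-\alpha$ gives $f\le\alpha\gamma$.

**Averaging.** Substitute $f\le\alpha\gamma$ in (3), and take expectations over $\mathbf x\sim\sigma$ for a CCE $\sigma$. The equilibrium condition and then iii) give

$$
\gamma(\mathbf y)\ \le\ \alpha\,\mathbb E[\gamma(\mathbf x)]+\sum_{i=1}^N\mathbb E[\pi_i(\mathbf x)]\ \le\ (1+\alpha)\,\mathbb E[\gamma(\mathbf x)].\qquad ∎
$$

**Remark 1.** The proof in [7] passes through the point $\mathbf x+\mathbf y$ and rests on three auxiliary results. Propositions 3 and 4 of that paper extend weak DR and DR to vector increments. Its Proposition 5 does the same for curvature, by a chord-slope analysis of concave functions followed by a further telescoping argument. None of the three is used here. Each comparison of gains above concerns a step in one coordinate, and curvature is invoked only for short steps at the single point $\mathbf b$.

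**Remark 2.** If $\mathcal S$ is unbounded, no $\mathbf s_{\max}$ exists. Proposition 2, applied to $\gamma$ itself on $[\mathbf 0,\mathbf x\vee\mathbf y]$, still gives (3) with $f=\gamma$. Hence $PoA_{CCE}\le2$.

## 5 Extension to the weak DR case

The argument of [7] needs the full DR property even for the bound $2$. Ours needs it only to compare the remainder with the curvature. Using the size of the remainder as the parameter therefore gives a more general statement.

**Theorem 2.** *Let $\mathcal S\subseteq[\mathbf 0,\mathbf b]$, let $\gamma$ be monotone and weakly DR-submodular on this box, and assume ii) and iii). Define $f$ by (1), and let $\kappa$ be the least nonnegative number with $f\le\kappa\gamma$ on $\mathcal S$. Then*

$$
PoA_{CCE}\le1+\kappa\le2 .
$$

*Under the hypotheses of Theorem 1, with $\mathbf b=\mathbf s_{\max}/2$, we have $\kappa\le\alpha$.*

*Proof.* The middle inequality of (2) compares the points $\mathbf z\le\mathbf b^j(z_j)$, which agree in coordinate $j$. It thus needs only weak DR, and (3) follows as before. The averaging step then applies with $\kappa$ in place of $\alpha$. We have $\kappa\le1$ because $\ell\ge0$, and the last assertion was proved in Section 4.2. ∎

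The improvement can be substantial. The following proposition is proved in Appendix A.

**Proposition 3.** *In Example 1, $PoA_{CCE}\le2-(1-p)^{N-1}$.*

For comparison, [7, Proposition 2] gives $2-(1-p)^{2N}$ for this example with unit caps. The experiment in [7] has $N=5$ and $p=0.05$. There, the guaranteed fraction of the optimum rises from about $0.71$ to more than $0.84$.

## 6 Conclusions and future work

The curvature bound of [7] follows from a curvature-free inequality once a separable part of the social function is removed. That part passes through the equilibrium argument without loss, and the curvature serves only to bound the remainder. It would be interesting to know whether the same splitting sharpens the bounds of [7] for approximately submodular social functions.

## A Supplementary material for the examples

### A.1 Proof of Proposition 1

The function $\varphi$ is nondecreasing and concave, with $\varphi(0)=0$. Hence $\gamma$ is monotone and DR-submodular. Condition ii) holds with equality. Condition iii) reads $\gamma(\mathbf x)\le\gamma(\mathbf x_1,\mathbf 0)+\gamma(\mathbf 0,\mathbf x_2)$, which follows from the subadditivity of $\varphi$.

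The right slope of $\gamma$ in a coordinate $u_i$ takes the values $1$ and $1-\alpha$, and it is $1$ at the origin. In a coordinate $v_i$ it takes the values $1+\alpha$ and $1$, and it is $1+\alpha$ at the origin. Since $1/(1+\alpha)\ge1-\alpha$, the curvature on $[0,2]^4$ is $\alpha$.

Suppose that one player chooses $(1,0)$. The other then earns from $(u,v)$ the payoff

$$
\varphi(u)+\varphi(1+v)-\varphi(1)+\alpha v=u+v\le1 .
$$

So the outcome in which both choose $(1,0)$ is a Nash equilibrium, and hence a CCE, of value $2$. The outcome in which both choose $(0,1)$ has value $2+2\alpha$. Thus $PoA_{CCE}\ge1+\alpha$, and Theorem 1 gives equality. ∎

### A.2 Proof of Proposition 3

Write $q=1-p$. The first partial derivatives of $\gamma$ are nonnegative and the second ones are nonpositive, so $\gamma$ is monotone and DR-submodular. Condition ii) holds with equality.

For numbers $a_1,\dots,a_N\in[0,1]$, we have

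$$
\sum_i(1-a_i)\prod_{i'\ne i}a_{i'}\ \le\ 1-\prod_ia_i\ \le\ \sum_i(1-a_i).
$$

To see this, take independent events of probabilities $1-a_i$. The three expressions are the probability that exactly one occurs, the probability that at least one occurs, and the union bound.

With $a_i=q^{x_{ir}}$, the left inequality gives iii) after multiplying by $w_r$ and summing over $r$. For $\mathbf b=(1,\dots,1)$, definition (1) and the right inequality give

$$
\ell(\mathbf x)=q^{N-1}\sum_{r=1}^d w_r\sum_{i=1}^N\big(1-q^{x_{ir}}\big)\ \ge\ q^{N-1}\gamma(\mathbf x).
$$

Hence $\kappa\le1-q^{N-1}$, and Theorem 2 applies. ∎
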